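# Integer D-optimal designs on the complete graph are nearly balanced

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in every multigraph with the greatest number of spanning trees, for given numbers of vertices and edges, the edge multiplicities differ by at most one. So integer D-optimality on the complete graph is a 0/1 problem. Combined with a recent theorem on simple graphs, our results answer a 1985 question of Cheng, Masaro and Wong. They also establish the 1977 conjecture of John and Mitchell on D-optimal block designs whenever the block size or the replication is two.

## 1 Introduction

We consider the integer D-optimality problem on a graph, formulated as

$$
\max\left\{\tau(c+x)\;:\;\mathbf e^{\mathsf T}x=s,\ \ l\le x\le u,\ \ x\in\mathbb Z^N\right\}.\tag{G-Opt}
$$

Here $N$ is the set of the $n:=\binom t2$ pairs from $V:=\{1,\dots,t\}$, and $v_{ij}:=\mathbf e_i-\mathbf e_j$. For $w\in\mathbb R^N_+$, we let $\tau(w)$ be any principal minor of order $t-1$ of the Laplacian

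$$
L(w):=\sum_{ij\in N}w_{ij}\,v_{ij}v_{ij}^{\mathsf T}.
$$

The bounds $0\le l\le u$ are integer (entries of $u$ may be infinite), and $c\in\mathbb R^N_+$ represents existing information. We assume that the optimal value is positive. The *free instance* has $c=l=0$ and no upper bounds.

In statistical terms, $x_{ij}$ is the number of times that treatments $i$ and $j$ are compared in a block of size two. By the matrix-tree theorem, $\tau(x)$ is also the number of spanning trees of the multigraph with multiplicities $x$.

Ponte, Fampa and Lee [15] used the 0/1 version, with $t=20$, as a hard test for their branch-and-bound algorithm, which left a gap on all nine instances. Repetitions add two further obstacles. Their $\Gamma$-bound then needs a copy of each row for every allowed repetition. Also, their variable-bound tightening does nothing at the root of the free instance, because the continuous optimum $(s/n)\mathbf e$ has no active bounds. This leads to a basic question: can it ever pay to repeat one comparison while another is left out?

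The question has a long history. A multigraph is *nearly balanced* if its degrees differ by at most one and, at each vertex, its multiplicities differ by at most one.

- Cheng, Masaro and Wong [7] asked whether nearly balanced multigraphs have more spanning trees. They proved that the optimal multigraphs are nearly balanced when $s$ exceeds a threshold depending on $t$. Bailey and Cameron [1, §5.1] remark that no example is known in which the threshold is needed.
- John and Mitchell [12] conjectured that an optimal block design is a regular graph design whenever one exists. This fails for some other criteria. For D-optimality it is known when the number of blocks is large relative to $t$ [6], and for special families; see [1, 4, 5, 10].
- Gross and Saccoman [11] studied the analogous question about multiple edges for network reliability.

Our main result removes the threshold.

**Theorem 1.** *Let $x$ be optimal for the free instance with $s\ge t-1$, and let $\lambda:=\lfloor s/n\rfloor$.*

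*(a) Every $x_{ij}$ is $\lambda$ or $\lambda+1$. In particular, $x$ is a simple graph when $s\le n$.*

*(b) If $s\ge t$, then the degrees of $x$ differ by at most one.*

The condition in (b) is needed, because all trees tie when $s=t-1$.

For simple graphs, the statement about degrees is Boesch's conjecture [3]. After partial results (see [8, 14, 16]), it was recently proved.

**Theorem 2** ([2, Thm. 1.1]). *If a graph has the greatest number of spanning trees among the simple graphs with $t$ vertices and $s\ge t$ edges, then its degrees differ by at most one.*

Theorem 2 does not say whether a multigraph can do better, and it does not apply when $s>n$. We prove Theorem 1(a), and Theorem 1(b) for $s\ge n$, from first principles. For $s<n$, part (b) follows at once from part (a) and Theorem 2. We use only this statement from [2]. That paper also works with effective resistances, so our argument for degrees may overlap with it in method.

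**Organization.** In §2, we give formulas for two rank-2 updates, and a minimum principle. In §3, we show that every optimal solution of (G-Opt) respects, to within one unit, each transposition that preserves the data, and we deduce Theorem 1(a). In §4, we treat degrees. In §5, we determine the structure of D-optimal designs of any block size with mean replication at most two, and we deduce the two cases of the John–Mitchell conjecture.

**Notation.** We write $\mathbf e$ for an all-ones vector and $\mathbf e_i$ for a standard unit vector. For a weight vector $w$ with connected support, we put $L:=L(w)$, $w_{ii}:=0$ and $d_i:=\sum_h w_{ih}$. For vectors $a,a'$ with zero sum, $\langle a,a'\rangle:=a^{\mathsf T}L^{+}a'$, where $L^+$ is the Moore–Penrose inverse. The effective resistance between $i$ and $j$ is $R_{ij}:=\langle v_{ij},v_{ij}\rangle$.

## 2 Rank-2 updates and their properties

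For $i\ne j$, let
$$
f_{ij}(h):=\langle v_{ij},v_{ih}\rangle .
$$
This is the potential drop from $i$ to $h$ when a unit current enters at $i$ and leaves at $j$. So $f_{ij}(i)=0$, $f_{ij}(j)=R_{ij}$ and $Lf_{ij}=-v_{ij}$. We use three standard facts:

$$
0\le f_{ij}(h)\le\min\{R_{ij},R_{ih}\},\tag{1}
$$

$$
\sum_h w_{ih}f_{ij}(h)=1=\sum_h w_{jh}\big(R_{ij}-f_{ij}(h)\big),\tag{2}
$$

$$
\frac{4}{d_i+d_j+2w_{ij}}\le R_{ij}\le\frac1{w_{ij}}.\tag{3}
$$

Here (1) is the maximum principle together with $f_{ij}(h)=f_{ih}(j)$, and (2) is the equation $Lf_{ij}=-v_{ij}$ at $i$ and at $j$. The upper bound in (3) follows from (1) and (2). The lower bound is the Cauchy–Schwarz inequality $(v_{ij}^{\mathsf T}v_{ij})^2\le (v_{ij}^{\mathsf T}Lv_{ij})R_{ij}$.

The two updates below are the classical exchange and interchange steps of design heuristics [9, 13]. We defer the calculations to the Appendix.

**Lemma 3.** *Let $i,j,p,h$ be distinct vertices.*

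*(a) (Exchange.) Moving one unit of weight from $ip$ to $jp$ multiplies $\tau$ by*
$$
\big(1-f_{ij}(p)\big)^2+(1-R_{ip})R_{ij}.
$$

*(b) (Interchange.) Moving one unit from $ip$ to $jp$, and one unit from $jh$ to $ih$, multiplies $\tau$ by*
$$
\big(1+\langle v_{ij},v_{ph}\rangle\big)^2-R_{ij}R_{ph}.
$$

*(c) Let $L_0$ be the principal submatrix of $L$ on $U:=V\setminus\{i,j\}$. For $q\in U$, let $\pi_q:=w_{iq}+w_{jq}$ and $\sigma_q:=w_{iq}-w_{jq}$. Then*
$$
\tau(w)=\det(L_0)\left(w_{ij}+\tfrac14\mathbf e^{\mathsf T}\pi-\tfrac14\sigma^{\mathsf T}L_0^{-1}\sigma\right).
$$

At an optimal solution, a feasible exchange therefore gives

$$
(1-R_{ip})R_{ij}\le 2f_{ij}(p)-f_{ij}(p)^2,\tag{4}
$$

and a feasible interchange gives

$$
2\langle v_{ij},v_{ph}\rangle\le R_{ij}R_{ph}.\tag{5}
$$

Next, we give a form of the minimum principle that compares two vertices.

**Lemma 4.** *Let $t\ge3$, $i\ne j$ and $f\in\mathbb R^V$, and let $\mu:=\min_{h\ne i,j}f(h)$. Suppose that $f(j)>\mu$ and $f(i)+f(j)>2\mu$. Then some $h\ne i,j$ with $f(h)=\mu$ satisfies $w_{ih}>w_{jh}$ or $(Lf)(h)\ne0$.*

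*Proof.* Suppose not. At every minimizer $h$, the equation $(Lf)(h)=0$ reads

$$
(w_{jh}-w_{ih})\big(f(j)-\mu\big)+w_{ih}\big(f(i)+f(j)-2\mu\big)+\sum_{q\ne i,j}w_{hq}\big(f(q)-\mu\big)=0 .
$$

All terms are nonnegative, so all vanish. Hence $w_{ih}=w_{jh}=0$, and every neighbor of $h$ is a minimizer. No edge then leaves the set of minimizers, which contradicts connectivity. ∎

Taking $f:=f_{ij}$ gives the following.

**Corollary 5.** *If $\min_{h\ne i,j}f_{ij}(h)<R_{ij}/2$, then the minimum is attained at some $h$ with $w_{ih}>w_{jh}$.*

## 3 Balance of the multiplicities

### 3.1 Interchangeable vertices

We call $i$ and $j$ *interchangeable* in (G-Opt) if
$$
c_{ih}=c_{jh},\qquad l_{ih}=l_{jh},\qquad u_{ih}=u_{jh}\qquad\text{for all }h\ne i,j .
$$
By concavity of $\log\tau$, the continuous relaxation then has an optimal solution with $x_{ih}=x_{jh}$ for all such $h$. The next theorem is the integer counterpart.

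**Theorem 6.** *If $i$ and $j$ are interchangeable, then every optimal solution $x$ of (G-Opt) satisfies $|x_{ip}-x_{jp}|\le1$ for all $p\ne i,j$.*

The difficulty is that (5) is available only at some vertices $h$, and $R_{ph}$ is not a harmonic function of $h$. We use an exchange to bound $R_{ph}$ by a function that is harmonic away from $i$ and $p$. Lemma 4 then carries the resulting inequality to the remaining vertices.

*Proof.* Let $w:=c+x$, and suppose that $x_{ip}\ge x_{jp}+2$. Put

$$
\rho:=R_{ip},\qquad \alpha:=f_{ij}(p),\qquad \theta:=\frac{R_{ij}}{1-\rho}.
$$

By (1) and (3), we have $0\le\alpha\le\rho\le\frac12$, so $\theta>0$. Define

$$
\Psi(h):=\langle\theta v_{pi}-v_{ij},\,v_{ph}\rangle,\qquad h\in V .
$$

Then $\Psi(p)=0$ and $L\Psi=v_{ij}-\theta v_{pi}$. In particular, $L\Psi$ vanishes outside $\{i,j,p\}$, and its value at $p$ gives

$$
\sum_h w_{ph}\Psi(h)=\theta .\tag{6}
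$$

We will show that the left-hand side exceeds $\theta$.

*Step 1: the values at $i$ and $j$.* The pairs $ip$ and $jp$ have the same bounds, so the exchange from $ip$ to $jp$ is feasible. By (4),
$$
2\alpha\ge(1-\rho)R_{ij}=\theta(1-\rho)^2 .
$$
As $\Psi(i)=\theta\rho+\alpha$, we obtain

$$
2\Psi(i)\ge\theta\big(2\rho+(1-\rho)^2\big)=\theta(1+\rho^2)>\theta .\tag{7}
$$

From $v_{pj}=v_{pi}+v_{ij}$, we have $\Psi(j)=\Psi(i)-\theta\alpha-R_{ij}$. Therefore

$$
\Psi(i)+\Psi(j)>\theta-\theta\alpha-\theta(1-\rho)=\theta(\rho-\alpha)\ge0 .\tag{8}
$$

*Step 2: the vertices $h\ne i,j$ with $w_{jh}>w_{ih}$.* For such a vertex, $h\ne p$ and $x_{jh}\ge x_{ih}+1$. The pairs $ih$ and $jh$ have the same bounds, so $x_{ih}$ can be increased by one, and $x_{jh}$ can be decreased by one.

The exchange from $pi$ to $hi$ is thus feasible. Applying (4) with $(p,h,i)$ in place of $(i,j,p)$ gives
$$
(1-\rho)R_{ph}\le2\langle v_{pi},v_{ph}\rangle .
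$$
The interchange of Lemma 3(b) is also feasible, so (5) gives
$$
2\langle v_{ij},v_{ph}\rangle\le R_{ij}R_{ph}\le2\theta\langle v_{pi},v_{ph}\rangle .
$$
That is, $\Psi(h)\ge0$.

*Step 3: all vertices $h\ne i,j$.* Suppose that $\mu:=\min_{h\ne i,j}\Psi(h)$ is negative. By (7) and (8), we have $\Psi(i)>\mu$ and $\Psi(i)+\Psi(j)>2\mu$. Apply Lemma 4 with the roles of $i$ and $j$ reversed. It yields a minimizer $h$ with $w_{jh}>w_{ih}$ or $h=p$. In both cases $\Psi(h)\ge0$, a contradiction. So $\Psi\ge0$ on $V\setminus\{i,j\}$.

Finally, $w_{ip}-w_{jp}\ge2$. Combining (6), (7), (8) and Step 3, we get
$$
\theta\ \ge\ w_{jp}\big(\Psi(i)+\Psi(j)\big)+(w_{ip}-w_{jp})\Psi(i)\ \ge\ 2\Psi(i)\ >\ \theta,
$$
which is impossible. ∎

**Remark 7.** Theorem 6 covers several other standard models.

- If only the pairs of a complete bipartite graph are allowed, then (G-Opt) is the D-optimality problem for the additive two-way layout. The optimal cell counts differ by at most one within each row and within each column.
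- If some treatments are controls with their own bounds, the theorem applies to any two interchangeable test treatments.
- Adding a vertex joined to all others with fixed weight $\gamma>0$ gives the objective $\det(\gamma I+L(x))$. This is a data-fusion problem with an isotropic prior.

### 3.2 The free instance

*Proof of Theorem 1(a).* In the free instance, all vertices are interchangeable. By Theorem 6, the multiplicities of two pairs with a common vertex differ by at most one.

Let $x_{jq}=m$ be a least multiplicity, and suppose that $x_{ip}\ge m+2$ for some pair $ip$. Then $i,p,j,q$ are distinct. Every pair meeting $\{i,p\}$ has multiplicity at least $m+1$, and every pair meeting $\{j,q\}$ has multiplicity at most $m+1$. In the notation of Lemma 3(c), this gives
$$
\sigma\ge0,\qquad \sigma_p\ge1,\qquad \sigma_q\ge1,\qquad x_{pq}\ge1 .
$$

The matrix $L_0$ is positive definite with nonpositive off-diagonal entries. So $K:=L_0^{-1}$ is entrywise nonnegative with positive diagonal. The equation $(L_0K)_{qp}=0$ then gives $d_qK_{qp}\ge x_{pq}K_{pp}>0$.

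The exchange from $ip$ to $jp$ leaves $L_0$, $\pi$ and $x_{ij}$ unchanged, and it replaces $\sigma$ by $\sigma-2\mathbf e_p$. By Lemma 3(c), it increases $\tau$ by
$$
\det(L_0)\big((K\sigma)_p-K_{pp}\big)\ \ge\ \det(L_0)K_{pq}\ >\ 0,
$$
a contradiction. So all multiplicities differ by at most one. Their mean is $s/n$, and the result follows. ∎

**Corollary 8.** *Imposing $\lambda\mathbf e\le x\le(\lambda+1)\mathbf e$ on the free instance removes no optimal solution. For $s\le n$, the free instance and the 0/1 instance have the same optimal solutions.*

So the bounds developed in [15] for 0/1 problems apply with a single binary variable for each pair.

**Remark 9.** If edges operate independently with probability $\varepsilon$, a multigraph $x$ is connected with probability $\tau(x)\varepsilon^{t-1}+O(\varepsilon^t)$. Hence, for $t-1\le s\le n$, the most reliable multigraphs are simple for all sufficiently small $\varepsilon$. In particular, a multigraph that is most reliable for every $\varepsilon$ must be simple.

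## 4 Balance of the degrees

In this section, $x$ is optimal for the free instance with $t\ge3$ and $s\ge n$. By Theorem 1(a), all multiplicities are $\lambda$ or $\lambda+1$, where $\lambda\ge1$. We first bound the resistance across a pair of the larger multiplicity.

**Lemma 10.** *If $x_{ip}=\lambda+1$, then $R_{ip}\le 2/(d_i+\lambda-\frac12)$.*

*Proof.* Let $m:=\lambda+1\ge2$. We may assume that $p$ maximizes $R:=R_{ip}$ among the vertices with $x_{ip}=m$. Write
$$
\min_{h\ne i,p}f_{ip}(h)=\xi R,\qquad \xi\ge0 .
$$
By (2),

$$
1\ge mR+(d_i-m)\,\xi R,\tag{9}
$$

which we can rewrite as
$$
\frac2R\ \ge\ d_i+m-(d_i-m)(1-2\xi).
$$
It suffices to show that $(d_i-m)(1-2\xi)\le\frac32$. This is clear if $\xi\ge\frac12$, so suppose that $\xi<\frac12$.

By Corollary 5, some minimizer $h$ has $x_{ih}>x_{ph}$. Then $x_{ih}=m$, and so $R_{ih}\le R$. Applying (4) to the exchange from $ih$ to $ph$ gives $1-R\le2\xi-\xi^2R$, that is,

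$$
1-2\xi\le(1-\xi^2)R .\tag{10}
$$

Because $R\le\frac12$, this forces $\xi>0$. Using (10), then (9), and then (10) with $m\ge2$, we obtain

$$
\begin{aligned}
(d_i-m)(1-2\xi)&\le(d_i-m)R\,(1-\xi^2)\ \le\ \frac{(1-mR)(1-\xi^2)}{\xi}\\
&\le\frac{1-\xi^2-2(1-2\xi)}{\xi}\ =\ 4-\xi-\frac1\xi\ \le\ \frac32 .
\end{aligned}
$$

The last inequality holds because $0<\xi<\frac12$. ∎

**Theorem 11.** *For $s\ge n$, the degrees of $x$ differ by at most one.*

*Proof.* Suppose that $d_i\ge d_j+2$. Write $x_{ij}=\lambda+\epsilon$ with $\epsilon\in\{0,1\}$, and let
$$
R:=R_{ij},\qquad F:=d_i+\lambda-\tfrac12,\qquad U:=V\setminus\{i,j\}.
$$
Define
$$
\xi:=\min_{h\in U}\frac{f_{ij}(h)}R,\qquad y:=1-2\xi,\qquad g(h):=\frac{f_{ij}(h)}R-\xi\ \ge0\quad(h\in U).
$$
Equating the two sums in (2), and using $\xi\ge0$, gives

$$
\sum_{h\in U}(x_{ih}+x_{jh})\,g(h)=(d_j-x_{ij})\,y-(d_i-d_j)\,\xi\ \le\ (d_j-x_{ij})\,y-2\xi .\tag{11}
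$$

The left-hand side is nonnegative, so $\xi<\frac12$. By Corollary 5, some $p\in U$ has $g(p)=0$, $x_{ip}=\lambda+1$ and $x_{jp}=\lambda$. The equation $(Lf_{ij})(p)=0$ reads

$$
\sum_{h\in U}x_{ph}\,g(h)=(\lambda+1)\xi-\lambda(1-\xi)=\xi-\lambda y .\tag{12}
$$

Because $\lambda\ge1$, we have $x_{ph}\le\lambda+1\le2\lambda\le x_{ih}+x_{jh}$ for all $h\in U$. So the sum in (12) is at most the sum in (11), and
$$
3\xi\ \le\ (d_j-\epsilon)\,y\ \le\ (d_i-2-\epsilon)\,y .
$$
Substituting $\xi=(1-y)/2$, we get

$$
Fy\ \ge\ \tfrac32+(\lambda+\epsilon)\,y\ \ge\ \tfrac32+(1+\epsilon)\,y .\tag{13}
$$

Next, (3) gives $R\ge2/(F-\frac12+\epsilon)$. For both values of $\epsilon$, this implies

$$
FR\ \ge\ 2-\epsilon/F .\tag{14}
$$

Finally, applying (4) to the exchange from $ip$ to $jp$ gives $R_{ip}\ge y+\xi^2R$. Combining this with Lemma 10, (13), (14) and $\xi^2\le\frac14$, we obtain

$$
\begin{aligned}
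2\ \ge\ FR_{ip}\ &\ge\ \frac32+(1+\epsilon)y+\frac{(1-y)^2}{2}-\frac{\epsilon}{4F}\\
&=\ 2+\frac{y^2}2+\epsilon\Big(y-\frac1{4F}\Big).
\end{aligned}
$$

By (13), we have $y\ge3/(2F)$. So the last expression exceeds 2, a contradiction. ∎

*Proof of Theorem 1(b).* The case $t=2$ is trivial. For $s\ge n$, use Theorem 11. For $t\le s<n$, part (a) shows that $x$ is simple. It is then optimal among simple graphs, and Theorem 2 applies. ∎

## 5 D-optimal block designs

A design with $t$ treatments in $b$ blocks of size $k$ is a matrix $M\in\mathbb Z_+^{t\times b}$ with all column sums equal to $k$. Its row sums are the *replications*, and the off-diagonal entries of $MM^{\mathsf T}$ are the *concurrences*. The design is *binary* if $M$ is a 0/1 matrix. It is a *regular graph design* if it is binary, its replications are equal, and its concurrences differ by at most one.

A design is *D-optimal* if it maximizes a principal minor of order $t-1$ of
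$$
C:=\operatorname{Diag}(M\mathbf e)-\tfrac1kMM^{\mathsf T}.
$$
The maximum is over all designs with the given $t,b,k$, including those that are not binary or have unequal replications.

Let $H$ be the bipartite multigraph with $M_{i\beta}$ edges between treatment $i$ and block $\beta$. Then $C$ is a Schur complement of the Laplacian of $H$, and $\tau(H)$ is $k^b$ times the minor above. So D-optimal designs are those that maximize $\tau(H)$, as Gaffke observed (see [1, §5.2]).

### 5.1 Mean replication at most two

**Theorem 12.** *Suppose that $b\ge2$ and $t+b\le bk\le2t$. Every D-optimal design is binary, and each of its treatments has replication one or two. The treatments of replication two, viewed as edges joining blocks, form an optimal solution of the free instance with $b$ vertices and $bk-t$ edges.*

*Proof.* We relax the block sizes. Let $H$ maximize $\tau$ among all bipartite multigraphs with $t$ treatments, $b$ blocks and $bk$ edges. Then $H$ is connected, and it contains a cycle (possibly of length two).

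We claim that every treatment has degree at most two. Suppose that a treatment $i$ has $d_i\ge3$.

First, we may assume that some edge at $i$ is not a bridge. Otherwise, some component of $H-i$ contains a cycle, and this cycle passes through a treatment $i'$. Move the bridges leading to the other components from $i$ to $i'$. This preserves $\tau$ and gives $i'$ degree at least four, so we can replace $i$ by $i'$.

Let $i\beta$ be an edge that is not a bridge, so that $R_{i\beta}<1$. By (2), the values of $f_{i\beta}$ at the ends of the other $d_i-1\ge2$ edges at $i$ sum to $1-R_{i\beta}$. So one of these edges, say $i\beta'$, satisfies
$$
\alpha:=\langle v_{i\beta},v_{i\beta'}\rangle\le\tfrac12(1-R_{i\beta}).
$$

Because $bk\le2t$, some treatment $j$ has degree one. Reattach it to $\beta'$, which preserves $\tau$. Now $f_{ij}(\beta)=\alpha$ and $R_{ij}=R_{i\beta'}+1>1$. By Lemma 3(a), the exchange from $i\beta$ to $j\beta$ multiplies $\tau$ by
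$$
(1-\alpha)^2+(1-R_{i\beta})R_{ij}\ >\ 1-2\alpha+(1-R_{i\beta})\ \ge\ 1 .
$$
This contradiction proves the claim.

So exactly $s:=bk-t\ge b$ treatments have degree two. They form a multigraph $G$ on the blocks, possibly with loops. A spanning tree of $H$ is determined by a spanning tree of $G$ and a choice of one of the two halves of each remaining edge of $G$. Hence
$$
\tau(H)=2^{\,s-b+1}\,\tau(G).
$$
Therefore $G$ has no loops, and it is optimal for the free instance.

By Theorem 1(b), the degrees of $G$ are at most $\lceil2s/b\rceil$, which is at most $k$ because $bk\le2t$. So the treatments of degree one can be reattached to make every block have size exactly $k$. The relaxation therefore has the same optimal value as the design problem. Every D-optimal design is then a maximizer of the relaxation, and so it has the stated form. ∎

### 5.2 The John–Mitchell conjecture

**Corollary 13.** *Let $2\le k<t$, let $r:=bk/t\ge2$ be an integer, and suppose that $k=2$ or $r=2$. If a regular graph design with these parameters exists, then every D-optimal design is a regular graph design.*

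*Proof.* Let $k=2$. Then $C=\frac12L(x)$, where $x_{ij}$ counts the blocks $\{i,j\}$. A block containing one treatment twice contributes nothing to $C$, so an optimal design has no such block. Thus $x$ is optimal for the free instance with $s=b\ge t$. By Theorem 1, the concurrences differ by at most one, and all replications equal their integer mean $r$.

Now let $r=2$, so that $3\le b\le t$. By Theorem 12, a D-optimal design is binary, has all replications equal to two, and corresponds to an optimal multigraph $G$ with $b$ vertices and $t$ edges. The concurrence of two treatments is the number of common ends of the corresponding edges.

The given regular graph design corresponds to a $k$-regular multigraph $G'$ with $b$ vertices and $t$ edges. There are two cases.

- If $G'$ is simple, then $t\le\binom b2$. By Theorem 1(a), $G$ is simple, so its concurrences are 0 or 1.
- If $G'$ has parallel edges, then it has a concurrence equal to 2, so no two of its edges are disjoint. Its underlying graph is then a star or a triangle, and regularity excludes the star. So $b=3$, and the concurrences of $G$ are 1 or 2. ∎

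## 6 Conclusion

On the complete graph, every integer D-optimal design is a rounding of the continuous one, for every budget that permits a connected design. Unless the design is a tree, the same holds for its degrees.

The arguments of §3 and Theorem 11 use only exchanges and interchanges, so their conclusions hold for every local optimum under these two steps. The interchange changes four variables but has rank two. It is therefore a natural addition to the rank-2 and rank-3 search directions of [15].

We have not determined which nearly balanced multigraph is optimal, and we have not settled the John–Mitchell conjecture for $k,r\ge3$. For those parameters, the proof of Theorem 6 would need an exchange that alters block sizes, and balanced incidences would not by themselves give balanced concurrences.

## Appendix

*Proof of Lemma 3.* The quantity $t\,\tau(w)$ is the determinant of $L$ restricted to $\mathbf e^\perp$. So we can apply the matrix-determinant lemma on that subspace.

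(a) The change in $L$ is $v_{jp}v_{jp}^{\mathsf T}-v_{ip}v_{ip}^{\mathsf T}$. It multiplies $\tau$ by
$$
(1-R_{ip})(1+R_{jp})+\langle v_{ip},v_{jp}\rangle^2 .
$$
Let $\rho:=R_{ip}$ and $\alpha:=f_{ij}(p)$. Because $v_{jp}=v_{ip}-v_{ij}$, this factor equals
$$
(1-\rho)(1+\rho+R_{ij}-2\alpha)+(\rho-\alpha)^2=(1-\alpha)^2+(1-\rho)R_{ij}.
$$

(b) Comparing entries shows that the change in $L$ is $v_{ij}v_{ph}^{\mathsf T}+v_{ph}v_{ij}^{\mathsf T}$. It multiplies $\tau$ by
$$
\det\begin{pmatrix}1+\langle v_{ij},v_{ph}\rangle&R_{ph}\\ R_{ij}&1+\langle v_{ij},v_{ph}\rangle\end{pmatrix}.
$$

(c) Delete row and column $j$ from $L$, and take the Schur complement of $L_0$. With $a:=\frac12(\pi+\sigma)$, we obtain
$$
\tau(w)=\det(L_0)\left(w_{ij}+\mathbf e^{\mathsf T}a-a^{\mathsf T}L_0^{-1}a\right).
$$
The rows of $L$ sum to zero, so $L_0\mathbf e=\pi$. Therefore
$$
a^{\mathsf T}L_0^{-1}a=\tfrac14\left(\mathbf e^{\mathsf T}\pi+2\,\mathbf e^{\mathsf T}\sigma+\sigma^{\mathsf T}L_0^{-1}\sigma\right),
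$$
and substituting this gives the formula. ∎
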